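# On the Non-Universality of Jordan Centers for Estimating Multiple Infection Sources in Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an infection starts at one node of a tree, a Jordan center of the infected nodes is the source of a most likely infection path, for a wide range of spreading models and rates. Luo, Tay and Leng, who established this universality, also stated that a $k$-Jordan center set is optimal for $k$ sources under the SI model. They left the SIR, SIRI and SIS models open. We show that the SI statement is false for every $k\ge2$. For homogeneous SI spreading and connected snapshots on regular trees of degree at least three, an approximate version survives. The best path of minimum duration, which starts at a $k$-Jordan center set, has negative log-likelihood asymptotically within a factor $2$ of the optimum, and no smaller factor works for all $k$. We then show that no other estimator restores universality. With arbitrarily mild heterogeneity in the SI rates, $\Omega(n^k)$ source sets can each be the unique optimum for one snapshot of $n$ nodes, where $k$ is fixed. On regular trees of degree at least three, no estimator of $k\ge2$ sources is optimal for two different homogeneous SIR models with probabilities in $(0,1)$, and neither the SIS nor the SIRI model has a universal estimator.

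## I. Introduction

A rumor, a disease or a computer virus is often noticed only after it has spread. An observer then sees the network and the currently infected nodes, but knows neither the starting time nor the spreading rates. Shah and Zaman [1] initiated the study of locating the source from such a snapshot.

Zhu and Ying [2] proposed selecting the source of a most likely infection path (MLIP). For the Susceptible-Infected-Recovered (SIR) model on a tree, they showed that this source is a Jordan center, that is, a node minimizing the largest distance to an infected node. Partial observations were treated in [3] and, for the Susceptible-Infected (SI) model, in [4]. Luo, Tay and Leng [5] added the models with relapse (SIRI) and reinfection (SIS). Since the Jordan center does not depend on the model or its rates, they called it *universal*.

Less is known about several sources. The reference [6] uses counts of infection sequences. Guarantees on the distance to the true sources were obtained for regular trees in [7], and exact recovery on random graphs was proved in [8]. For the MLIP criterion, the closest work is [5, Theorem 2], which states that a $k$-Jordan center set is optimal for the SI model on trees. The other three models are posed there as an open problem. We are not aware of a later correction or solution. The sensitivity of likelihood-based history reconstruction to the spreading parameters is discussed in [9].

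This paper asks how much of the single source theory extends to $k\ge2$ sources. Regular trees below have degree at least three.

1. **Homogeneous SI.** We disprove [5, Theorem 2] on every regular tree, for every $k\ge2$ and every infection probability in $(0,1)$. For connected snapshots with $k$-Jordan range $r$, we prove that the best path of duration $r$ is within a factor $2+O(r^{-1/2})$ of optimal in negative log-likelihood. The constant $2$ is the best one valid for all $k$. If the duration may be re-optimized, the best constant lies between $3/2$ and $2$.

2. **Heterogeneous SI.** For one source, the at most two Jordan centers include an optimum for all rates allowed in [5]. For fixed $k\ge2$, we give a tree on which any list with this property needs $\Omega(n^k)$ source sets, however narrow the interval of rates. This is the order of the list of all $k$-subsets of the $n$ infected nodes.

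3. **Models with recovery.** Consider homogeneous models on a regular tree, with probabilities in $(0,1)$ that satisfy the assumptions of [5]. An estimator that is optimal for one SIR model is optimal for no other SIR model and for no SIS model. The SIS models for which a given estimator is optimal lie on one curve in the parameter plane. Universality also fails for SIRI, already for small relapse probabilities.

These results concern the MLIP criterion on worst-case snapshots. They do not affect the single source theorem of [5] or the probabilistic guarantees of [7], [8].

Section II sets up the problem. Sections III–V establish the three results in order, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Infection Spreading Model

We use the discrete time models of [5]. The network $G$ is an infinite tree whose degrees are finite and at least two. At time $0$, a set $S$ of $k$ sources is infected. Given the current states, nodes update independently.

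- A susceptible node $v$ becomes infected with probability $p_{\mathbf s}(v)$. A node is susceptible if it is neither infected nor recovered and has at least one infected neighbor.
- An infected node stays infected with probability $p_{\mathbf i}$, which is $1$ in the SI model. Otherwise it becomes recovered (SIR, SIRI) or simply uninfected (SIS).
- In the SIRI model, a recovered node relapses with probability $p_{\mathbf r}$.

A model is *homogeneous* if these probabilities do not depend on the node. For such models we write
$$a=-\log p_{\mathbf s},\quad b=-\log(1-p_{\mathbf s}),\quad c=-\log p_{\mathbf i},\quad f=-\log(1-p_{\mathbf i}).$$

### B. Most Likely Infection Path Sources Estimator

We observe the set $V_{\mathbf i}$ of nodes infected at an unknown time $t$, and put $n=|V_{\mathbf i}|\ge k$. An infection path records all states up to time $t$. It is *consistent* if its final infected set is $V_{\mathbf i}$. Its *cost* is minus the logarithm of its probability given the sources.

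Let $L(S)$ be the infimum of the costs of consistent paths from $S$, over all elapsed times, and let $L^*=\inf_{|S|=k}L(S)$. A set $S$ is *optimal* if $L(S)=L^*$. An estimator is optimal for a model if it returns an optimal set for every snapshot.

**Definition 1** ([5]). The *infection range* of $S$ is $\max_{u\in V_{\mathbf i}}\min_{s\in S}d(s,u)$. A *$k$-Jordan center set* is a set of $k$ nodes with minimum infection range. We denote this minimum by $r$.

No consistent path has elapsed time below $r$, and one with elapsed time $r$ starts at a $k$-Jordan center set. Let $L_J$ be the least cost of a consistent path with $k$ sources and elapsed time $r$. Theorem 2 and Proposition 3 of [5] together assert that $L_J=L^*$ in the SI model.

### C. Some Notations and Definitions

Let $\partial I$ be the set of nodes outside $I$ that have a neighbor in $I$. For a finite nonempty set $I$ in a $D$-regular tree,
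$$|\partial I|\ge(D-2)|I|+2. \tag{1}$$
Indeed, at least $(D-1)|I|+1$ edges meet $I$, and they form a forest on $I\cup\partial I$.

A finite tree has radius at most $r$ if and only if its diameter is at most $2r$. The path from any node to a node farthest from it contains every center.

**Definition 2.** Let $P$ be a partition of $V_{\mathbf i}$ into subtrees. An edge between two parts is a *cut* and has weight $m_P=0$. Deleting an edge $uv$ inside a part splits that part into two trees, rooted at $u$ and $v$. The weight $m_P(uv)$ is the smaller of their heights. We put $\Phi(P)=\sum_e m_P(e)$.

If a part is rooted at a center, the weight of an edge is the height of the subtree below it. A path of $\ell$ edges inside one part has total weight at least $\ell^2/4-\ell$.

## III. Homogeneous SI Spreading in Regular Trees

### A. The Cost of an Infection Path

Consider a consistent SI path. The *age* $x(v)$ of $v\in V_{\mathbf i}$ is $t$ minus its infection time. For each infected node that is not a source, choose an oldest neighbor as its parent. This partitions $V_{\mathbf i}$ into $k$ subtrees rooted at the sources. We call this the partition of the path.

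An *exposure* is a pair $(v,\tau)$ with $v$ susceptible at time $\tau<t$. If there are $E$ exposures, then $n-k$ succeed and $W=E-n+k$ fail. In a homogeneous model, the cost is
$$(n-k)a+bW=(n-k)(a-b)+bE\ \ge\ \min\{a,b\}\,E. \tag{2}$$
Minimizing $E$ is therefore optimal for all homogeneous SI models at once.

**Lemma 1.** *Suppose that no uninfected node has two neighbors in $V_{\mathbf i}$, as is the case when $V_{\mathbf i}$ is connected. Then*
$$E=2kt+\sum_{v\in V_{\mathbf i}}(\deg v-2)\,x(v)-\sum_{\text{cuts }uv}\big(x(u)+x(v)\big). \tag{3}$$

*Proof.* A node $v$ with parent $u$ is exposed $x(u)-x(v)$ times. An uninfected neighbor of $v$ is exposed $x(v)$ times. In the sum of these counts, a non-source $v$ incident to $j$ cuts has coefficient $(\deg v-1-j)-1$. A source has coefficient $\deg v-j$ and age $t$. ∎

The next lemma uses the latest infection path of [4] inside each part.

**Lemma 2.** *Let $G$ be $D$-regular and let $V_{\mathbf i}$ be connected.*

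*(a) A consistent path with partition $Q$ has $m_Q(uv)\le x(v)$ whenever $u$ is the parent of $v$. Moreover, $E\ge(D-2)\sum_v x(v)\ge(D-2)\Phi(Q)$.*

*(b) If $P$ has $k$ parts of radius at most $t$, then some consistent path with elapsed time $t$ has $E\le(D-2)\Phi(P)+Dkt$.*

*Proof.* The age of $v$ is at least the height of its subtree, and the $k-1$ cuts subtract at most $2(k-1)t$ in (3). This gives (a). For (b), place a source at a center of each part, and give every other node an age equal to the height of its subtree. This is a consistent path with $\sum_v x(v)=kt+\Phi(P)$, and (3) applies. ∎

### B. How Far the $k$-Jordan Center Set Is From Optimal

**Example 1.** In the $3$-regular tree, let $V_{\mathbf i}$ consist of adjacent nodes $o_1,o_2$, each with two arms of $13$ nodes. The unique $2$-Jordan center set is $\{o_1,o_2\}$. With these sources, an arm node at distance $j$ from its tip has age at least $j$, and it has an uninfected neighbor. Hence $W\ge4(0+1+\dots+12)=312$ for every elapsed time.

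Now detach the outer nine nodes of one arm of $o_2$. Use the path of Lemma 2(b) with $t=14$, starting from $o_1$ and the middle detached node. The ages sum to $28+13+3\cdot78+3\cdot6=293$, and both ends of the cut have age $0$. By (3), $E=349$ and $W=297$. Thus $\{o_1,o_2\}$ is not optimal for any $p_{\mathbf s}\in(0,1)$.

The argument in [5] merges the sources into a super node and applies the single source theorem to the resulting graph. That graph depends on the source set, so the theorem does not compare two different source sets.

**Theorem 1.** *Consider the homogeneous SI model with $p_{\mathbf s}\in(0,1)$ on the $D$-regular tree, $D\ge3$.*

*(a) There are constants $C$ and $r_0$, depending only on $D$ and $p_{\mathbf s}$, such that for every $k$ and every connected snapshot with $r\ge r_0$,*
$$L_J\le\big(2+C/\sqrt r\big)L^*.$$

*(b) For each $k\ge2$, there are connected snapshots with $r\to\infty$ and*
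$$L_J\ge\Big(\frac{2k}{k+1}-o(1)\Big)L^*.$$

*(c) For each $k\ge2$, there are connected snapshots with $r\to\infty$ whose unique $k$-Jordan center set $S$ satisfies*
$$L(S)\ge\Big(\frac{3k}{2k+1}-o(1)\Big)L^*.$$

Part (a) needs two facts about partitions, proved in Appendices A and B. The first is in the spirit of the greedy algorithms for centers of trees [10].

**Lemma 3.** *Let $T$ be a finite rooted tree and let $\ell\ge1$ be an integer. Among the partitions of $T$ into the fewest subtrees of radius at most $\ell$, there is one in which every part not containing the root has height at least $\ell$.*

**Proposition 1.** *Let $V_{\mathbf i}$ be connected with $r\ge1$, and let $Q$ be any partition of it into $k$ subtrees. There are a partition $P$ into $k$ subtrees of radius at most $r$ and a set $Z$ of $O(kr)$ edges such that*
$$\Phi(P)-\Phi(Q)\le\sum_{e\in Z}m_Q(e)+O(kr).$$
*The implied constants are absolute.*

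*Proof of Theorem 1.* (a) Take an optimal path, with partition $Q$, ages $x$ and $W$ failures.

Any partition of $V_{\mathbf i}$ into subtrees of radius at most $r-1$ has more than $k$ parts. Lemma 3 therefore gives $k$ disjoint paths of $r-1$ edges. Deleting the cuts of $Q$ leaves fewer than $2k$ segments, with at least $k(r-2)$ edges in total. By the Cauchy–Schwarz inequality, $\Phi(Q)\ge k(r-2)^2/8-kr$. By (2) and Lemma 2(a),
$$L^*=\Omega(kr^2). \tag{4}$$

Let $N_j$ be the number of nodes of age at least $j$, and put $\kappa=\lceil\sqrt r\,\rceil$. By (1), at least $(D-2)N_j$ exposures occur at time $t-j$, and $N_{j-1}-N_j$ of them succeed. Summing over $\kappa<j\le t$ gives
$$(D-2)\sum_v(x(v)-\kappa)^+\le W+N_\kappa. \tag{5}$$
Also $N_\kappa\le\sum_vx(v)/\kappa=O(L^*/\kappa)$. Combining (2), Lemma 2, Proposition 1 and (5),
$$
\begin{aligned}
L_J-L^*&\le b(D-2)\sum_{e\in Z}m_Q(e)+O(kr)\\
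&\le b(D-2)\sum_v(x(v)-\kappa)^++O(\kappa kr)\\
&\le bW+O(L^*/\kappa)+O(\kappa kr).
\end{aligned}
$$
Since $bW\le L^*$, claim (a) follows from (4).

For (b) and (c), fix $k$ and let $r$ be a multiple of $6$. Take $k$ paths with nodes $(i,j)$, where $1\le i\le k$ and $-r\le j\le r$. For an offset $1\le\nu<r$, join $(i,\nu)$ to $(i+1,-\nu)$ for each $i<k$. This tree has maximum degree three, so it embeds in $G$. Let it be $V_{\mathbf i}$.

The left ends $(i,-r)$ are more than $2r$ apart, and so are the right ends $(i,r)$. Hence each member of a $k$-set with range at most $r$ covers exactly one end of each kind. The left end of path $i$ is more than $2r$ from the right end of every later path, so the ends must be paired within each path. The unique $k$-Jordan center set is therefore $S=\{(i,0):1\le i\le k\}$, and its range is $r$. Since $n=O(r)$, costs equal $bE+O(r)$.

(b) Take $\nu=r/2$. With elapsed time $r$, only $(i,0)$ can reach $(i,\pm r)$. Thus $x(i,j)\ge r-|j|$, and the ages sum to at least $kr^2$.

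Now cut the edges from $(i,0)$ to $(i,1)$ for $i<k$. Up to $O(r)$, the first part has weight $r^2/4$, each of the $k-2$ middle parts has weight $r^2/2$, and the last has weight $5r^2/4$. So $\Phi=(k+1)r^2/2+O(r)$, and Lemma 2 gives (b).

(c) Take $\nu=1$. For $j\ne0$, every route from $S$ to the end beyond $(i,j)$ passes through $(i,j)$. Hence the ages sum to at least $kr(r-1)$, whatever the elapsed time.

Now detach the outer two thirds of $k-1$ of the $2k$ arms. This partition has
$$\Phi=(k+1)\frac{r^2}{2}+(k-1)\Big(\frac{r^2}{18}+\frac{r^2}{9}\Big)+O(r)=\frac{2k+1}{3}r^2+O(r),$$
and Lemma 2 gives (c). ∎

## IV. Heterogeneous SI Spreading

Suppose we know only that all $p_{\mathbf s}(v)$ lie in $[\alpha,\beta]$, where $\beta\le\alpha/(1-\alpha)^2$. For one source, [5, Theorem 1] reduces the search to at most two nodes. For several sources, the snapshot may reduce it by no more than a constant factor.

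**Theorem 2.** *Let $k\ge2$ and $0<\alpha<\beta<1$. Let $G$ be the integer line with $k$ additional rays attached at $0$. For every $N\ge1$, there are a snapshot with $n=(k+16)N+1$ nodes and $N^k$ source sets, each of which is the unique optimum for some SI model with all $p_{\mathbf s}(v)\in\{\alpha,\beta\}$. The snapshot is connected when $k=2$.*

*Proof.* Let $V_{\mathbf i}$ consist of the main interval $[-12N,6N]$ and $k-2$ further intervals of $N$ nodes to its right. Consecutive intervals are separated by two uninfected nodes. Every interval needs a source, so a consistent path has exactly one cut $uv$. By (3),
$$E=2kt+kx(0)-x(u)-x(v).$$
We claim that
$$E\ge k(12N-1),\quad\text{with strict inequality if $0$ is a source.} \tag{6}$$

If the main interval lacks a negative source or lacks a positive one, then $t\ge x(0)\ge6N$. In that case $E\ge6N(3k-2)\ge12kN$. Otherwise its sources are exactly two nodes $s_1<0<s_2$, and $s_1\le u<v=u+1\le s_2$. Reaching the left end requires $t\ge s_1+12N$. There are two cases.

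- If $v\le0$, then $t\ge x(u)+u-s_1$ gives $2t\ge12N+u+x(u)$. Also $x(0)\ge x(v)-u-1$.
- If $u\ge0$, the parent $u-1$ of $u$ is at least as old as $v$. Thus $t\ge x(v)+u-1-s_1$, which gives $2t\ge12N-1+x(v)$. Also $x(0)\ge x(u)$.

In both cases $E\ge k(12N-1)+(k-1)(x(u)+x(v))$, which proves (6).

Choose $t\in[5N,6N-1]$. Let $S$ consist of $s_1=t-12N$, any $s_2\in[N,2N-1]$, and any one node of each further interval. This gives $N^k$ sets.

Infect each node of $V_{\mathbf i}$ at its first exposure, except that node $0$ is delayed until time $3t-12N+1\in[s_2,t]$. At time $t$, the infection from $s_1$ reaches $-12N$ and $2t-12N$. The infection from $0$ reaches $2t-12N+1$ at the same time, and all other nodes of $V_{\mathbf i}$ are infected by then. This path is consistent and attains equality in (6). All its failures occur at $0$ or outside $V_{\mathbf i}$.

Set $p_{\mathbf s}=\alpha$ on $S\cup\{0\}$ and outside $V_{\mathbf i}$, and $p_{\mathbf s}=\beta$ elsewhere. By (6), any consistent path from any $k$-set $S'$ has probability at most
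$$\Big(\prod_{v\in V_{\mathbf i}}p_{\mathbf s}(v)\Big)\,\alpha^{-k}\,(1-\alpha)^{k(12N-1)-n+k}.$$
Our path attains this value. Equality requires $S'\subseteq S\cup\{0\}$ and, by (6), $0\notin S'$. Hence $S$ is the unique optimum. ∎

## V. Multiple Sources Estimation for SIR, SIRI and SIS Spreading

In this section, $G$ is $D$-regular with $D\ge3$. An *admissible model* is a homogeneous SIR model with $p_{\mathbf s},p_{\mathbf i}\in(0,1)$, or a homogeneous SIS model with $0<p_{\mathbf s}\le p_{\mathbf i}<1$. All of these satisfy the assumptions of [5, Theorem 1]. For an SIS model, put
$$\gamma=\frac{c+Db}{a+f+(D-1)b}\in(0,1].$$
This is strictly decreasing in $p_{\mathbf i}$, so a level set of $\gamma$ contains at most one model for each $p_{\mathbf s}$.

**Theorem 3.** *Fix $k\ge2$. Let $\theta\ne\theta'$ be admissible models, and if both are SIS models, suppose that their values of $\gamma$ differ. There is $\varepsilon>0$ such that the following hold for all large $R$. The snapshots have $O(1)$ nodes and diameter $\Theta(R)$.*

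*(a) On some snapshot, every set $S$ of $k$ nodes has $L(S)\ge L^*+\varepsilon R$ under at least one of $\theta$ and $\theta'$.*

*(b) On some snapshot, every $k$-Jordan center set $S$ has $L(S)\ge L^*+\varepsilon R$ under $\theta$.*

*(c) If $\theta$ and $\theta'$ are SIR models, (a) also holds for the SIRI models obtained by adding relapse probabilities in $(0,e^{-CR}]$, for a suitable constant $C$.*

### A. A Snapshot With Two Explanations

Identify a bi-infinite path of $G$ with the integers. Fix $\xi\in(0,1)$ and an integer $h\ge0$, and put $\rho=\lfloor\xi R\rfloor$. Define the *anchors*
$$z_1=-2R-\rho,\qquad z_2=-\rho,\qquad z_3=\rho,\qquad z_4=2R+\rho,$$
and the *remote anchors* $z_j=j(k+4)R$ for $5\le j\le k+2$. Choose a neighbor $q_j$ of $z_j$ off the line. *Bundle* $j$ consists of the $(D-1)^h$ nodes at distance $h$ from $q_j$ and $h+1$ from $z_j$. The snapshot is the union of the bundles. From here on, $O(1)$ means bounded as $R\to\infty$.

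We use the following constants, together with $\omega=\min\{w,\mu\}$.

| Model and depth | $\mu$ | $w$ | $\eta$ |
|---|---|---|---|
| SIR, $h=0$ | $a+f+(D-2)b$ | $c$ | $2w$ |
| SIR, $(D-1)^h\ge k+2+b/c$ | $a+f+(D-2)b$ | $b+c$ | $2w$ |
| SIS, any $h$ | $a+f+(D-1)b$ | $c+Db$ | $\min\{2w,\mu\}$ |

Here $\mu$ is the cost of moving the infection one hop, and $w$ is the cost of holding it for one slot. The first four bundles can be split between two sources as two and two, or as one and three. The corresponding costs are
$$A=4\mu R+(k-2)\omega R,\qquad B=2\mu(R+\rho)+\eta\rho+(k-1)\omega(R+\rho).$$
The next proposition makes this precise. Its proof is in Appendix C.

**Proposition 2.** *In each row of the table, there are consistent paths with $k$ sources of cost $A+O(1)$ and $B+O(1)$. Every consistent path with $k$ sources and elapsed time $t$ is of one of the following types.*

1. *Its cost is at least $A+k\omega(t-R)-O(1)$, and $t\ge R-O(1)$. Every source is within $t-R+O(1)$ of one of $\pm(R+\rho)$, or within $t+O(1)$ of a remote anchor.*
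2. *Its cost is at least $B+(k-1)\omega(t-R-\rho)-O(1)$, and $t\ge R+\rho-O(1)$. Some source is within $t-R-\rho+O(1)$ of one of $\pm R$.*
3. *Its cost is at least $A+2\mu\rho-O(1)$.*

### B. The Optimal Sources Depend on the Rates

*Proof of Theorem 3.* For large $R$, the difference $A-B$ has the sign of $\xi^*-\xi$, where
$$\xi^*=\frac{2\mu-\omega}{2\mu+\eta+(k-1)\omega}\in(0,1),$$
and $|A-B|=\Theta(R)$ whenever $\xi\ne\xi^*$. Fix such a $\xi$, take $\varepsilon$ small, and suppose that $L(S)<L^*+\varepsilon R$. Proposition 2 gives the following.

- If $\xi>\xi^*$, every node of $S$ is within $\rho/3$ of one of $\pm(R+\rho)$, or within $2R$ of a remote anchor.
- If $\xi<\xi^*$, some node of $S$ is within $\rho/3$ of one of $\pm R$.

No set has both properties. To prove (a), it therefore suffices to find a depth $h$ at which $\theta$ and $\theta'$ have different thresholds $\xi^*$, and to choose $\xi$ between them. We try $h=0$ and one depth that is large enough for both models.

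For an SIR model, write $y=w/\mu$. Then
$$\xi^*=\frac{2-\min\{y,1\}}{2+2y+(k-1)\min\{y,1\}},$$
which is strictly decreasing in $y$. If two SIR models have equal thresholds at both depths, they have the same $c/\mu$ and $(b+c)/\mu$. Hence $(a'+f',b',c')=\lambda(a+f,b,c)$ for some $\lambda$, and by symmetry we may take $\lambda\ge1$. If $\lambda>1$, then $p'_{\mathbf s}>p_{\mathbf s}$ and $p'_{\mathbf i}<p_{\mathbf i}$. This gives $a'+f'<a+f$, a contradiction. So $\lambda=1$ and the models coincide.

For an SIS model,
$$\xi^*=\frac{2-\gamma}{2+\min\{2\gamma,1\}+(k-1)\gamma}$$
at every depth, and this is strictly decreasing in $\gamma$. It separates SIS models with different $\gamma$. An SIR model has different thresholds at the two depths, so at one of them it differs from any given SIS model. This proves (a).

For (b), take $h=0$ and $\xi<\xi^*$. A $k$-Jordan center set has range at most $R+1$. It must therefore consist of $\pm(R+\rho)$ and one node within $R+1$ of each remote bundle. None of these nodes is within $\rho/3$ of $\pm R$.

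For (c), a path with a relapse costs at least $CR$, so it is of type 3 when $C$ is large. A path without a relapse costs at least as much as under the SIR model. The two paths constructed in Appendix C have $O(R^2)$ pairs of a recovered node and a time slot, so their costs rise by $o(1)$. Proposition 2 therefore remains true, and the proof of (a) applies. ∎

## VI. Conclusion

Under the MLIP criterion, the universality of the Jordan center does not extend to two sources. A rate-free optimal estimator exists for homogeneous SI spreading, but it is not the $k$-Jordan center set. For connected snapshots on regular trees, insisting on the minimum duration loses an asymptotic factor of exactly $2$ in the worst case over $k$. For heterogeneous SI spreading, and for each of the SIR, SIRI and SIS models, no universal estimator exists.

Three finer questions remain. We have not determined the best constant in $[3/2,2]$ when the elapsed time is re-optimized. We have not separated SIS models with equal $\gamma$. Our SIRI result uses small relapse probabilities and does not separate every pair of SIRI models.

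## Appendix A: Proof of Lemma 3

Start with any partition into the fewest parts. The *top* of a part is its node nearest the root. Call a part *short* if it avoids the root and has height less than $\ell$.

Let $C$ be a short part whose top $y$ is as deep as possible. Let the parent $v$ of $y$ lie in the part $C'$. If all of $C'$ were within $\ell$ of $v$, then $C\cup C'$ would have radius at most $\ell$, contrary to minimality. Since $C'$ has diameter at most $2\ell$, exactly one component $F$ of $C'-v$ contains a node farther than $\ell$ from $v$.

Replace $C$ and $C'$ by $F$ and $C\cup(C'\setminus F)$. Both have radius at most $\ell$. If $F$ lies below $v$, it has height at least $\ell$ and is not short. Any other new part has its top strictly above $y$. Thus the number of short parts at the depth of $y$ decreases, and none appears deeper. Repeating the step removes all short parts. ∎

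## Appendix B: Proof of Proposition 1

### A. The Partition

Assign each node of $V_{\mathbf i}$ to a nearest member of a $k$-Jordan center set, breaking ties by a fixed order. This gives at most $k$ subtrees of diameter at most $2r$.

Delete the cuts of $Q$ one at a time. Track the least number of subtrees of radius at most $r$ needed to partition the remaining forest. This number starts at most $k$, ends at least $k$, and rises by at most one per deletion. Stop at a forest $H$ for which it equals $k$.

Call the parts of $Q$ *pieces*, and call the cuts of $Q$ still present in $H$ *marks*. Root each component of $H$ at a center of one of its pieces, and apply Lemma 3 with $\ell=r$. This defines $P$, whose $k$ parts we call *clusters*. A cluster is *ordinary* if it contains no root. The number of marks and the number of ordinary clusters both equal $k$ minus the number of components of $H$, so
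$$\#\text{marks}=\#\text{ordinary clusters}. \tag{7}$$

### B. The Set $Z$

An unmarked cluster lies in one piece, so $m_P\le m_Q$ on its edges. If it is ordinary, put into $Z$ a *leg*, meaning a path of $r$ edges descending from its top.

In a marked cluster, choose a diameter. Decompose the remaining edges into *side paths* by repeatedly taking a longest path leading out of the portion already covered. A side path is at most half as long as the diameter. On it, $m_P$ is at most the distance to its outer end. On the diameter, $m_P$ is the distance to the nearer end. Put into $Z$ the diameter, all marked side paths, and all side paths on which $m_P>m_Q$ somewhere.

To count the unmarked side paths in $Z$, delete all marks from the clusters. This leaves at most $2k$ fragments. Suppose an unmarked side path with outer end $z$ has an edge $uv$ with $m_Q(uv)<m_P(uv)$, where $v$ is nearer $z$. In its fragment, the side of $v$ has height $d(v,z)\ge m_P(uv)$, so the side of $u$ has smaller height. Thus $u$ is not a center of the fragment, and $z$ is farthest from $u$. The path from $v$ to $z$ therefore contains a center. Side paths are disjoint apart from their attachment nodes, so there are at most $4k$ such paths.

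Consequently $Z$ is a union of $O(k)$ edge-disjoint paths, each with at most $2r$ edges, and $m_P\le m_Q$ outside $Z$. Define the *excess* of one of these paths as
$$\frac{2}{r^2}\sum_e\big(m_P(e)-2m_Q(e)\big).$$
It remains to show that the total excess is at most $O(k/r)$.

We now measure lengths in units of $r$, and omit rounding errors of $O(1/r)$ per path and per mark. If the marks split a path of length $\ell$ into segments of lengths $\sigma_i$, its excess is at most
$$\frac{\ell^2}{2}-\sum_i\sigma_i^2\quad\text{for a diameter},\qquad \ell^2-\sum_i\sigma_i^2\quad\text{for a side path}. \tag{8}$$

### C. Unmarked Clusters

Let $C$ be an unmarked ordinary cluster with top $y$, contained in the piece $K$. Let $K^+$ consist of $y$ and all nodes of $K$ that are not descendants of $y$. Put $g=\min\{1,\max_{v\in K^+}d(y,v)\}$. Since $m_P\le m_Q$ on the leg, its excess is at most
$$-2\int_0^1\min\{s,\,1-s+g\}\,ds=-\frac12-g+\frac{g^2}{2}\le-\frac23+\delta,$$
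where $\delta=\max\{0,\ \tfrac16-g+\tfrac{g^2}2\}$. Call $C$ *deficient* if $\delta>0$. This forces $g<1/5$.

A piece containing a root has no deficient cluster. Indeed, the root is a center of that piece, so $g=1$ for each of its unmarked ordinary clusters. Any other piece has at most one deficient cluster. To see this, take two unmarked ordinary clusters in it. One of them lies entirely in the set $K^+$ of the other, and its leg forces $g\ge1/2$ for that other cluster.

Charge $\delta$ to the mark joining the top of $K$ to its parent. Each mark receives at most one charge, of size at most $1/6$. If the mark lies inside a cluster, it lies on a path of $Z$. The adjacent segment on the side of $K$ is then contained in $K^+$, so its length $\sigma$ is at most $2g$. Therefore
$$\delta\le\frac16-\frac{9g}{10}\le\frac16-\frac{2\sigma}{5}\le\min\Big\{\Big(\sigma-\frac23\Big)^2,\ \frac{(1-2\sigma)^2}{2}\Big\},\qquad\sigma<\frac12. \tag{9}$$
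The last bound on $\delta$ holds because both differences are quadratics with negative discriminant. Distinct charges correspond to distinct segments.

### D. Marked Clusters

The *load* of a path is its excess plus the charges on its marks. We show that a cluster with $J\ge1$ marks has total load at most $\frac23J$, and at most $\frac23(J-1)$ if it is ordinary.

By (8), a side path of length $\ell'\le1$ with $j$ marks has load at most
$$\ell'^2\frac{j}{j+1}+\frac j6\le\frac{\ell'^2j}{2}+\frac j6\le\frac{2j}{3}. \tag{10}$$
Let the diameter have length $\ell\le2$ and $j$ marks. Its load is nonpositive if $j=0$. Otherwise its load is at most $2\frac{j-1}{j+1}+\frac j6\le\frac{2j}3$. This proves the first bound.

For an ordinary cluster we also have $\ell\ge1$, and we distinguish three cases.

*Case 1: $j\ge2$.* By (8) and (9), the diameter has load at most
$$\frac{\ell^2}2+\sum_i\Big[\Big(\sigma_i-\frac23\Big)^2-\sigma_i^2\Big]=\frac{\ell^2}{2}-\frac{4\ell}{3}+\frac{4(j+1)}9\le\frac{4j-2}{9}\le\frac23(j-1).$$
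Adding (10) for the side paths gives the bound.

*Case 2: $j=1$.* The diameter has excess at most $-(\ell-2\sigma)^2/2$, where $\sigma$ is the length of either segment. By (9), its load is nonpositive. Again we add (10).

*Case 3: $j=0$.* All $J$ marks lie on side paths, whose lengths are at most $\ell/2$. The total load is at most
$$-\frac{\ell^2}{2}+\frac{\ell^2J}{8}+\frac J6\le\frac23(J-1).$$
This inequality is linear in $\ell^2$ and holds at both $\ell=1$ and $\ell=2$.

After its charge is transferred, each unmarked ordinary cluster contributes at most $-2/3$. Each mark lying in no cluster contributes at most $1/6$. The total excess is thus at most $\frac23(\#\text{marks}-\#\text{ordinary clusters})$, which is zero by (7). Restoring the rounding errors completes the proof. ∎

## Appendix C: Proof of Proposition 2

### A. Two Infection Paths

An infection *travels* if, in each slot, the current node infects one new neighbor and recovers, while its other susceptible neighbors resist. This costs $\mu$ per slot.

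The infection can also *wait* near a bundle at cost $w$ per slot, plus $O(1)$.

- In the SIS model, the anchor stays infected and its neighbors resist.
- In the SIR model with $h=0$, the bundle node stays infected. Each of its neighbors is infected once and recovers at once.
- In the SIR model with large $h$, the same is done at the anchor, except that $q_j$ resists.

Branching, and filling a bundle from its anchor in the last $h+1$ slots, cost $O(1)$. A bundle with a source of its own can thus be served in time $t$ at cost $\omega t+O(1)$. The source either waits there or starts farther out on the line and travels. We serve the remote bundles in this way.

For cost $A+O(1)$, take $t=R+h+1$ and travel in both directions from each of $\pm(R+\rho)$.

For cost $B+O(1)$, take $t=R+\rho+h+1$ and give bundle $1$ its own source. From a source at $R$, travel to $z_2$ and $z_4$. Serve bundle $3$ by waiting for $2\rho$ slots after the infection passes $z_3$. In the SIS model we may instead branch at $0$ and travel back to $z_3$, at cost $\mu\rho+O(1)$.

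### B. Lineages

Take any consistent path. In each bundle, choose as *representative* a node whose final infection occurred last. Trace its *lineage* backward in time as follows. If the current node was infected in the preceding slot, the lineage *stays*. Otherwise it *moves* to a neighbor that was infected in that slot, by a choice depending only on the node and the time.

We claim that the lineages yield a forest in space and time, with at most $k$ trees rooted at distinct sources, such that
$$\text{cost}\ge\mu\cdot\#\text{moves}+w\cdot\#\text{stays}-O(1). \tag{11}$$
In the SIS model the forest also contains $O(1)$ instantaneous jumps, each of length $O(1)$.

*SIR model.* Take the union of the lineages. Let $U$ be the set of nodes ever infected. All but $O(1)$ nodes of $U$ contribute $a+f$ to the cost. All but $O(1)$ nodes of $\partial U$ have a recovered neighbor, and each of these contributes at least $b$. By (1), these terms sum to at least $\mu|U|-O(1)$. Distinct moves infect distinct nodes, so this pays for the moves.

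Each stay contributes a further $c$, which proves (11) for $h=0$. For large $h$, we must find an additional $b$ for each stay.

- If the lineage later moves on, its next node resists infection during the stay. That node is in $U$ and has a unique predecessor, so this cost $b$ is counted only once.
- Otherwise the stay is at the representative, so the whole bundle stays infected in that slot. At most $k+2$ of its nodes are on lineages. The others contribute at least $((D-1)^h-k-2)c\ge b$.

*SIS model.* Put $\Delta=2D(k+2)+2$. Going backward from time $t$ to time $0$, whenever two surviving lineages are within distance $\Delta$, terminate one and attach it to the other by a jump.

The total numbers of infections and recoveries differ by $O(1)$, so we may count $f$ at each infection instead of each recovery. A transition from infected set $I$ to infected set $I'$ then costs
$$b|\partial I|+(a+f-b)|I'\setminus I|+c|I\cap I'|. \tag{12}$$
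Here $a+f-b\ge c>0$, because $p_{\mathbf s}\le p_{\mathbf i}$.

Suppose that $j$ lineages survive through this transition. Their positions in $I$ are more than $\Delta-2$ apart. Split $I$ into classes by linking nodes at distance at most two. The boundaries of the classes are disjoint subsets of $\partial I$, and each has at least $D$ nodes by (1). A class containing two of the positions has at least $D(k+2)$ nodes, and by (1) so does its boundary. Hence $|\partial I|\ge Dj$.

The moves end at distinct nodes of $I'\setminus I$, and the stays end at distinct nodes of $I\cap I'$. So (12) provides $Db+a+f-b=\mu$ for each move and $Db+c=w$ for each stay. This proves (11).

### C. The Three Types

Give each move weight $\mu$ and each stay weight $w$. We omit additive $O(1)$ terms below. Every tree has at least $t$ steps, and hence weight at least $\omega t$.

*Pairs.* Consider a tree containing representatives $1,2$ or $3,4$. The two lineages are separate during the last $R$ slots. The tree therefore has at least $t+R$ steps, of which at least $2R$ are moves. Its weight is at least
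$$2\mu R+\omega(t-R). \tag{13}$$

*Triples.* A tree containing exactly the representatives $2,3,4$, or symmetrically $1,2,3$, has weight at least
$$2\mu(R+\rho)+\eta\rho. \tag{14}$$
The route in the tree between representatives $2$ and $4$ has at least $2(R+\rho)$ moves. It remains to account for $\eta\rho$.

In the SIR model, the nodes visited form a subtree of $G$ rooted at the source. In it, $z_3$ is an ancestor of representative $2$ or $4$, so $z_3$ is infected by time $t-2\rho$. The last common ancestor of $z_3$ and representative $3$ is infected no later, and it is within $h+1$ of that representative. The lineage of representative $3$ thus has at least $2\rho$ stays, of total weight $\eta\rho$.

In the SIS model, let the first junction going backward occur at time $t-s$ and position $y$. Three edge-disjoint arms join it to the representatives. At least one of the representatives $2$ and $4$ is within distance $s$ of $y$, so $s+d(y,z_3)\ge2\rho$. The arm to representative $3$ has at least $s$ steps and at least $d(y,z_3)$ moves. On this arm, therefore,
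$$2\cdot\#\text{moves}+\#\text{stays}\ge2\rho,$$
and its weight is at least $\min\{\mu,2w\}\rho=\eta\rho$. This proves (14).

We can now classify the path. If a remote representative shares its tree with another representative, that tree has at least $(k+4)R$ moves. Since $A\le(k+2)\mu R$, the path is of type 3. Otherwise the remote representatives occupy $k-2$ trees, of total weight at least $(k-2)\omega t$. The first four representatives then share at most two trees, and $t\ge R$.

- If they split as $\{1,2\},\{3,4\}$, then (13) gives the cost bound of type 1.
- If they split as $\{1\},\{2,3,4\}$ or $\{1,2,3\},\{4\}$, then $t\ge R+\rho$, and (14) gives the cost bound of type 2.
- In all remaining cases, either $1$ and $4$ share a tree or the split is $\{1,3\},\{2,4\}$. These trees have at least $4R+2\rho$ moves, so the path is of type 3.

Finally, in a tree, a node within distance $t$ of two nodes that are $2\ell$ apart is within $t-\ell$ of their midpoint. Applying this to the two pairs, or to the outer members of the triple, gives the source locations stated in types 1 and 2. ∎
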